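# A Short Proof of Ergodicity for Finite Adaptive Models with Noise and Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bendor, Diermeier and Ting (2002) study a finite-state model of reinforcement learning in which aspirations follow payoffs and agents are sometimes inert. Their main theorem gives a unique limiting distribution under any of four kinds of noise: action trembles, propensities that exclude 0 and 1, stochastic payoffs, or state trembles. The first two also require an outcome in which no player gets her minimal payoff. We give a simpler proof of the whole theorem. The fourth case is immediate, and the other three follow from one argument. Among the states that the process can reach, take one that puts the most total weight on a fixed list of actions. Since players can become used to one payoff and then receive another, any weight below its maximum could be raised, so none is. The argument also weakens the payoff requirement: it is enough that no player's payoff be constant.

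## 1 Introduction

A theory of learning predicts little if its conclusions are settled by initial conditions that nobody observes. Aspiration-based theories (e.g., Simon 1955, Macy and Flache 2002) face this danger, because an agent who expects little enough is content with anything. Bendor, Diermeier and Ting (2002; henceforth BDT) made the point in several "folk theorems" and then showed that randomness restores a unique prediction. That ergodicity result, their Theorem 5, is our subject.¹

BDT prove it by constructing paths from an arbitrary state to a distinguished one. For action trembles and interior propensities, the path has $N+2$ stages, where $N$ is the number of players. For stochastic payoffs they make a separate construction, with up to four stages per player. Throughout, one must keep track of both propensities and aspirations.

We replace these constructions with one observation and one extremal choice. The observation is that aspirations can be reset to any currently possible payoff vector without disturbing propensities, so they need not be tracked. The choice is of a reachable state that maximizes a sum of propensities. It then remains only to examine a single adjustment by a single player.

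Several ingredients come from BDT: seeking a state accessible from all others, freezing coordinates by inertia, and repeating a payoff to prepare an agent for positive or negative feedback. Maximizing a function to find where improvements must stop is a familiar device, notably in potential games (Monderer and Shapley 1996). The convergence criterion that we use goes back to Markov and Doeblin (see Seneta 2006), and we prove it for completeness. Our contribution is the reduction of three cases to one extremal argument, together with the weaker hypotheses that result.

Karandikar, Mookherjee, Ray and Vega-Redondo (1998) and Chasparis, Arapostathis and Shamma (2013) analyze related processes, in which states with aspirations equal to payoffs are also central. Their results concern particular satisficing rules with continuous, randomly perturbed aspirations, whereas BDT's concerns an axiomatic class of rules.²

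> ¹ BDT's appendix calls it the main result and proves it under the heading "Proof of Theorem 3."
>
> ² BDT's framework is developed further in Bendor, Diermeier and Ting (2003, 2007) and Bendor, Diermeier, Siegel and Ting (2011). Our comparisons are with the 2002 text. We know of no simpler proof than the one given there, but we have not examined the proofs in these later publications.

## 2 The Model: Aspiration-Based Adaptation

There are finitely many players, $i=1,\dots,N$. Player $i$ has a finite number $m(i)>1$ of actions. She holds a *propensity vector* $p_i$, which is a probability distribution on her actions, and an *aspiration* $a_i$. Each ranges over a fixed finite set, and the pairs $(p_i,a_i)$ form her *grid*. Every payoff she can receive is a feasible aspiration. Her largest and smallest feasible propensity values satisfy

$$\overline p_i+(m(i)-1)\,\underline p_i=1. \tag{$*$}$$

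Hence a vector that gives one action weight $\overline p_i$ gives every other action weight $\underline p_i$. The state $(p,a)=(p_i,a_i)_{i\le N}$ follows a time-homogeneous Markov chain.

**Actions and payoffs.** In each period the players choose actions independently according to their propensities, subject to any action trembles. An action with positive propensity always has positive probability. The action profile $\alpha$ determines a finitely supported distribution of payoff vectors, which may be degenerate.

**Definition 1** *A **round** is a pair $(\alpha,u)$ in which the payoff vector $u$ has positive probability given the profile $\alpha$. It is **possible at $p$** if $\alpha$ is played with positive probability when the propensities are $p$.*

Note that whether a round is possible does not depend on aspirations.

**Inertia.** After each round a player is either alert or inert with respect to her propensities, and likewise with respect to her aspiration. An inert coordinate is not adjusted. Whatever the state and the round, all four combinations have positive probability, independently across players. State trembles, if present, are never certain, so inertia can always keep a player where she is.

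**Assumptions about adjustment.** Suppose that player $i$ has played $\alpha_i$, has received $u_i$, and is alert with respect to the coordinate concerned.

**B1** (positive feedback): If $u_i>a_i$ and $p_i(\alpha_i)<\overline p_i$, then $p_i(\alpha_i)$ rises with positive probability.

**B2** (negative feedback): If $u_i<a_i$, then for each action $\beta\ne\alpha_i$ there is positive probability that her next propensity vector gives $\beta$ positive weight.

**B3** (aspirations): If $a_i=u_i$, the aspiration is unchanged. Otherwise it moves strictly closer to $u_i$.

We call such a chain an *adaptive process*. Every aspiration-based adaptive process in BDT's sense is one: their A4 implies B1, their A6 is B2, and their A3, A7 and A8 imply B3. We do not need their A5.

## 3 Unique Predictions – The Role of Habituation

Say that a player's payoff is *constant* if it is the same in all rounds of the game.

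**Theorem 1** *Suppose that an adaptive process meets at least one of the following conditions.*

1. ***Action trembles:*** *in each period each player, independently and with positive probability, replaces her intended action by a draw from a distribution with full support. No player's payoff is constant.*

2. ***Extreme propensities excluded:*** *all feasible propensity values lie strictly between 0 and 1. No player's payoff is constant.*

3. ***Stochastic payoffs:*** *at every action profile, every player's payoff distribution is nondegenerate.*

4. ***State trembles:*** *in each period each player, independently, has positive probability of trembling to any given neighboring point of her grid. (As in BDT, steps between neighbors connect the grid.)*

*Then the process has exactly one stationary distribution, and the distribution of its state converges to that one from every initial condition.*

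(The proof is in the appendix.)

This contains BDT's Theorem 5. In (1) and (2) they assume an outcome at which every player gets more than her minimal payoff, and then no player's payoff is constant. Our proof of these two cases covers deterministic and random payoffs alike.

The idea is *habituation*. If a round keeps recurring while propensities are inert, the players come to expect exactly what it pays. Any possible round can therefore serve as the standard by which any other is judged.

Consider the prisoner's dilemma, and suppose that we want to raise Row's propensity to defect. With action trembles, let her grow used to the sucker's payoff and then receive the temptation payoff. With stochastic payoffs, let her grow used to a low draw from defecting and then receive a high one. If she never defects, let her grow used to a high draw from cooperating and then receive a low one. Each experience can raise her propensity to defect, unless it is already maximal, while Column's stays fixed.

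Since players are treated one at a time, no outcome has to please them all. Thus parts (1) and (2) now cover matching pennies, which BDT's hypothesis excludes because every outcome gives the loser her minimal payoff.

The remaining payoff condition cannot simply be dropped. Suppose that there are no state trembles, that player $i$ always receives $c$, and that she leaves her propensities alone when payoff equals aspiration, as BDT's axioms allow. For each feasible vector $q$, the process then never leaves the set of states with $(p_i,a_i)=(q,c)$. If she has two feasible vectors, there are at least two stationary distributions.

## 4 Conclusions

Under the hypotheses of Theorem 1, action trembles, interior propensities and stochastic payoffs produce a unique prediction for the same reason. Each lets an agent become accustomed to one payoff and then meet a different one. Inertia allows her to respond while the others' propensities stand still. As a result, a fixed action can always gain weight until its weight is maximal, wherever the process began.

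## Appendix

Write $s\to s'$ if the process can pass from $s$ to $s'$ with positive probability in zero or more periods. This relation is transitive.

**Lemma 1** (habituation) *If the round $(\alpha,u)$ is possible at $p$, then $(p,a)\to(p,u)$ for every aspiration vector $a$.*

Proof: With positive probability this round occurs, all propensities are inert, all aspirations are alert, and no state trembles. Then $p$ is unchanged, so the same event can recur. By B3, each occurrence fixes $a_i$ if $a_i=u_i$ and otherwise brings it strictly closer to $u_i$. There are finitely many aspiration levels, so $a=u$ after finitely many occurrences. QED.

**Lemma 2** (Markov, Doeblin) *Suppose that a finite Markov chain with transition matrix $P$ has a state $s^*$ such that $P(s^*,s^*)>0$ and $s\to s^*$ for all $s$. Then it has a unique stationary distribution, to which it converges from every initial distribution.*

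Proof: Paths to $s^*$ can be lengthened by waiting there. So there are $k\ge1$ and $\varepsilon>0$ with $P^k(s,s^*)\ge\varepsilon$ for all $s$. For any real function $f$ on the states it follows that

$$\varepsilon f(s^*)+(1-\varepsilon)\min f\;\le\;P^kf\;\le\;\varepsilon f(s^*)+(1-\varepsilon)\max f .$$

The intervals $[\min P^tf,\max P^tf]$ are nested, and by this inequality every $k$ steps multiply their length by at most $1-\varepsilon$. Hence $P^tf$ tends to a constant. Taking indicator functions for $f$ shows that all rows of $P^t$ tend to one distribution $\mu$. Thus $\nu P^t\to\mu$ for every distribution $\nu$. This gives $\mu P=\mu$, and also $\nu=\mu$ whenever $\nu$ is stationary. QED.

### Proof of Theorem 1

By inertia, $P(s,s)>0$ for all $s$. By Lemma 2 it suffices to find a state accessible from every state.

**Proof of (1), (2) and (3)**

For each $i$, fix an action $\alpha_i^*$ that she plays in some round giving her highest payoff in the game. Let $p^*$ be the propensity profile with $p_i^*(\alpha_i^*)=\overline p_i$ for all $i$, which is determined uniquely by $(*)$. Fix a round $(\alpha^*,u^*)$ at the profile $\alpha^*=(\alpha_1^*,\dots,\alpha_N^*)$. We show that $s\to(p^*,u^*)$ for every state $s$.

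Among the states accessible from $s$, choose $(p,a)$ to maximize

$$F(p)=\sum_{j=1}^N p_j(\alpha_j^*).$$

Suppose that $p_i(\alpha_i^*)<\overline p_i$ for some $i$. We pick two rounds possible at $p$: a *standard*, with payoff vector $u$, and a *trial*, with payoff vector $v$.

*Case (a): $i$ plays $\alpha_i^*$ in some round possible at $p$.* Pick the rounds so that she plays $\alpha_i^*$ in the trial and $v_i>u_i$. Under (1) or (2) all rounds are possible, so take her worst round and the best round that defined $\alpha_i^*$. Under (3), take a lower and a higher draw of her payoff at one possible profile in which she plays $\alpha_i^*$.

*Case (b): she does not.* Then $p_i(\alpha_i^*)=0$, and (3) holds because (1) and (2) make all rounds possible. Take two draws at any one possible profile, with $v_i<u_i$.

By Lemma 1, $s\to(p,u)$. From $(p,u)$, with positive probability the trial occurs and only $i$'s propensities are adjusted. Then $p_i(\alpha_i^*)$ rises with positive probability, by B1 in case (a) and by B2 in case (b). This contradicts the maximality of $F(p)$.

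Hence $p=p^*$. Since every $\overline p_i$ is positive, the round $(\alpha^*,u^*)$ is possible at $p^*$, and Lemma 1 gives $s\to(p^*,u^*)$. QED.

**Proof of (4)**

Here we argue as BDT do. Any one player can tremble to a neighboring point while the others stay put. The grids are connected, so every state is accessible from every other. QED.
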